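# Approximate Equilibria of Infinite-Dimensional LQ Mean Field Games with Additive Common Noise: Least Effort and the Morse Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-quadratic (LQ) mean field game (MFG) in a Hilbert space with additive common noise may have no equilibrium when its couplings are not monotone and its horizon is not small. We ask for the least effort $\mathcal E(\epsilon)$ that keeps each agent's regret below $\epsilon$, where effort is the mean-square distance of the control from the Riccati feedback. For potential games whose common noise has covariance $\nu BB^*$, with $B$ the control operator, we compute $\mathcal E$ exactly, for every horizon and every $C_0$-semigroup. If the potential of the game without common noise is nondegenerate with Morse index $n_-$, then $\epsilon\,\mathcal E(\epsilon)\to(\pi\nu n_-/2)^2$ as $\epsilon\downarrow0$. All other data thus enter the limit through one integer. An analogous law holds for open-loop $\epsilon$-Nash equilibria of large finite games that are coupled only through costs and whose idiosyncratic noise is also of this form. For general bounded couplings and covariances, we express the limit as a sum over conjugate times, under compactness and nondegeneracy assumptions.

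## 1. Introduction

MFG theory [1, 2] replaces a game among many weakly interacting agents by a fixed-point problem for a single agent. A noise shared by the population makes the fixed point random [3]. In LQ models, it solves a linear forward-backward stochastic system.

LQ MFGs in Hilbert spaces, which cover delayed and distributed dynamics, were developed in [4, 5]. Liu and Firoozi [6] added a common noise and proved well-posedness for small horizons. For arbitrary horizons and additive common noise, they obtained existence and uniqueness when the drift has no mean field term and two coupling operators are self-adjoint and positive. Ghilli and Ricciardi [7] proved global well-posedness under structural assumptions that allow some non-self-adjoint couplings.

Without such conditions there may be no equilibrium, even in dimension one [3, 8]. In finite dimensions, the solvability of linear forward-backward systems was studied by Yong [9]. Riccati blow-up was related to eigenvalues of stochastic Hamiltonian systems by Peng [10], and to the solvability of large games by Huang and Zhou [11]. Ma and Yong [12] studied approximate solutions of forward-backward equations.

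The equilibrium in [6] serves to produce $\epsilon$-Nash strategies, and approximate equilibria may survive when exact ones do not. We therefore drop the positivity assumption of [6] and ask: *how expensive is the cheapest $\epsilon$-equilibrium?* We have found no answer in the literature, even for scalar models. Our results, all for additive common noise, are the following.

- **(i)** For potential games with common noise covariance $\nu BB^*$, we determine the whole trade-off between regret and effort (Theorem 4.2). In the nondegenerate case,
$$\lim_{\epsilon\downarrow0}\epsilon\,\mathcal E(\epsilon)=\Big(\frac{\pi\nu n_-}{2}\Big)^2 .$$
The semigroup is arbitrary, and the idiosyncratic volatility may depend on the state and on the mean field.
- **(ii)** Suppose in addition that agents are coupled only through costs and that the idiosyncratic noise is additive with covariance $\nu'BB^*$. Then the same limit, with $\nu+\nu'/N$ in place of $\nu$, holds in the open-loop $N$-player game for each large $N$ (Theorem 4.3).
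- **(iii)** For arbitrary bounded couplings and covariances, we compute the limit under a compactness assumption, provided that all conjugate times are regular and nonzero (Theorem 5.1). In potential games this proviso holds for almost every coupling strength (Proposition 5.3).

The order $1/\epsilon$ has a simple explanation. The equilibrium response to a common shock at time $s$ grows like $|s-s_0|^{-1}$ near a regular conjugate time $s_0$. Ignoring the shocks within distance $\delta$ of $s_0$ creates regret of order $\delta$, and responding to the others takes effort of order $1/\delta$. The constant in (i) comes from a trace identity, which needs no regularity of the conjugate times.

We use several classical ideas. The penalization in Section 3 is Tikhonov regularization [13]. The trace identity is a form of Krein's formula for determinants along a chain of projections [14], and is akin to spectral averaging [15]. We prove it by cyclic symmetry, in the manner of [16]. Crossing forms, and the half weight given to a kernel, are familiar from the Maslov index [17].

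Section 2 fixes notation, and Section 3 reduces the problem to a family of deterministic operators. Section 4 treats potential games, and Section 5 treats general couplings.

## 2. List of Notations

- $\mathcal T=[0,T]$. The spaces $H,U,V$ are real separable Hilbert spaces, and $X=L^2(\mathcal T;U)$.
- $\mathcal L$ and $\mathcal L_2$ denote bounded and Hilbert–Schmidt operators. For a positive trace class operator $Q$ on $V$, we write $V_Q=Q^{1/2}V$.
- $P_s\in\mathcal L(X)$ is multiplication by $\mathbf 1_{[s,T]}$.
- $\mathcal M^2_{\mathcal F}$ is the space of $U$-valued $\mathcal F$-progressive processes with $\|u\|^2:=\mathbb E\int_0^T|u|^2dt<\infty$.
- Evolution equations are understood in the mild sense [18]. Positive constants $c,C$ may change between lines.

## 3. Hilbert Space-Valued LQ Mean Field Games: Regret and Effort

### 3.1. Limiting Game

We use the arbitrary-horizon model of [6]. Let $W$ and $W_0$ be $Q$- and $Q_0$-Wiener processes in $V$, and let $\xi\in L^2(\Omega;H)$ have mean $\bar\xi$. These three objects are independent. They generate the augmented filtration $\mathcal F$, and $W_0$ generates $\mathcal F^0$.

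Given a mean-square continuous $\mathcal F^0$-adapted process $g$, an agent chooses $u\in\mathcal M^2_{\mathcal F}$. Its state and cost are
$$dx=(Ax+Bu+F_1g)\,dt+(Dx+F_2g+\sigma)\,dW+\sigma_0\,dW_0,\qquad x(0)=\xi,\tag{3.1}$$
$$J(u;g)=\mathbb E\int_0^T\big(|M^{1/2}(x-\widehat F_1g)|^2+|u|^2\big)dt+\mathbb E\big|G^{1/2}(x(T)-\widehat F_2g(T))\big|^2 .\tag{3.2}$$
Here $A$ generates a $C_0$-semigroup $S$ on $H$, and $B\in\mathcal L(U;H)$. The operators $F_1,\widehat F_1,\widehat F_2,M,G$ belong to $\mathcal L(H)$, with $M,G\ge0$. Finally, $D,F_2\in\mathcal L(H;\mathcal L_2(V_Q;H))$ and $\sigma,\sigma_0\in\mathcal L(V;H)$.

Let $\Pi$ be the positive, strongly continuous solution of
$$\dot\Pi+A^*\Pi+\Pi A-\Pi BB^*\Pi+D^*\Pi D+M=0,\qquad \Pi(T)=G,\tag{3.3}$$
which exists for every $T$. The coupling operators are
$$\Lambda(t)=D^*\Pi(t)F_2+\Pi(t)F_1-M\widehat F_1,\qquad \widehat\Lambda=-G\widehat F_2 .$$
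The completion of squares in the proof of the optimal control law in [6] gives
$$J(u;g)-\min J(\cdot\,;g)=\|u+B^*\Pi x-B^*q\|^2,\tag{3.4}$$
where $(q,\widetilde q)$ is the $\mathcal F^0$-adapted solution of
$$-dq=\big((A^*-\Pi BB^*)q-\Lambda g-D^*\Pi\sigma\big)dt-\widetilde q\,dW_0,\qquad q(T)=-\widehat\Lambda g(T).\tag{3.5}$$

Write $\bar u(t)=\mathbb E[u(t)\mid\mathcal F^0_t]$. A population using $u$ generates the mean field
$$d\bar x=((A+F_1)\bar x+B\bar u)\,dt+\sigma_0\,dW_0,\qquad\bar x(0)=\bar\xi .$$
From now on $x$ solves (3.1) with $g=\bar x$, so that $\bar x(t)=\mathbb E[x(t)\mid\mathcal F_t^0]$. Define
$$\operatorname{Reg}(u)=J(u;\bar x)-\min J(\cdot\,;\bar x),\qquad \operatorname{Eff}(u)=\|u+B^*\Pi x\|^2 .$$
We call $u$ an *$\epsilon$-equilibrium* if $\operatorname{Reg}(u)\le\epsilon$. The object of this paper is
$$\mathcal E(\epsilon)=\inf\{\operatorname{Eff}(u):\operatorname{Reg}(u)\le\epsilon\},\qquad\inf\emptyset=\infty .$$

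**Remark 1.** If $D=F_1=F_2=0$, then (3.4) gives $\operatorname{Eff}(u)=J(u;0)-\min J(\cdot\,;0)$. Effort is then the regret of $u$ with the interaction switched off. In general, large effort is comparable to the agents' actual cost, by (3.8) below.

### 3.2. Reduction to Deterministic Operators

Write $W_0=Q_0^{1/2}\beta$, with $\beta$ a cylindrical Wiener process on $V_0=(\ker Q_0)^\perp$. Put $\Sigma=\sigma_0Q_0^{1/2}\in\mathcal L_2(V_0;H)$. Let $\Phi$ and $\Psi$ be the evolution families generated by $A-BB^*\Pi$ and $A-BB^*\Pi+F_1$, respectively, and set
$$\Theta(t,s)=\Phi(T,t)^*\widehat\Lambda\Psi(T,s)+\int_{t\vee s}^T\Phi(r,t)^*\Lambda(r)\Psi(r,s)\,dr .$$
Both $\Theta$ and its adjoint are bounded and strongly continuous, since this is true of $\Phi,\Psi,\Lambda$. Define
$$k(t,s)=B^*\Theta(t,s)B,\qquad (K\phi)(t)=\int_0^Tk(t,s)\phi(s)\,ds,\quad\phi\in X .$$
On $\mathcal M^2_{\mathcal F^0}$, let $(\mathbf Kv)(t)=\mathbb E[(Kv)(t)\mid\mathcal F_t^0]$ and $\mathbf L=I+\mathbf K$. Finally, set
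$$a(t)=B^*\Theta(t,0)\bar\xi+\int_t^TB^*\Phi(r,t)^*D^*\Pi(r)\sigma\,dr,\qquad f(t)=a(t)+\int_0^tB^*\Theta(t,s)\Sigma\,d\beta(s).\tag{3.6}$$

**Lemma 3.1 (Reduction).** *We have*
$$\mathcal E(\epsilon)=\inf\{\|v\|^2:\ v\in\mathcal M^2_{\mathcal F^0},\ \|\mathbf Lv+f\|^2\le\epsilon\},\tag{3.7}$$
*where the offset $v$ corresponds to the strategy $u=-B^*\Pi x+v$. Moreover, for every $u$,*
$$c\operatorname{Eff}(u)-C\le J(u;\bar x)\le C(1+\operatorname{Eff}(u)).\tag{3.8}$$

*Proof.* Put $v=u+B^*\Pi x$. Then $\bar v=\bar u+B^*\Pi\bar x$, so
$$\bar x(t)=\Psi(t,0)\bar\xi+\int_0^t\Psi(t,s)B\bar v(s)\,ds+\int_0^t\Psi(t,s)\Sigma\,d\beta(s).\tag{3.9}$$
Conversely, given $v\in\mathcal M^2_{\mathcal F}$, define $\bar x$ by (3.9) and solve (3.1) with $g=\bar x$ and $u=v-B^*\Pi x$. The conditional mean of $x$ solves the same linear equation as $\bar x$, and hence equals it. Thus $u\mapsto v$ is an affine homeomorphism of $\mathcal M^2_{\mathcal F}$. Since $\|u\|^2\le J(u;\bar x)\le C(1+\|u\|^2)$, we obtain (3.8).

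Variation of constants in (3.5) gives
$$-q(t)=\mathbb E\Big[\Phi(T,t)^*\widehat\Lambda\bar x(T)+\int_t^T\Phi(r,t)^*\big(\Lambda(r)\bar x(r)+D^*\Pi(r)\sigma\big)dr\ \Big|\ \mathcal F_t^0\Big].$$
Inserting (3.9) and using Fubini's theorem yields $-B^*q=\mathbf K\bar v+f$. By (3.4) and orthogonality,
$$\operatorname{Reg}(u)=\|v-\bar v\|^2+\|\mathbf L\bar v+f\|^2,\qquad\operatorname{Eff}(u)=\|v-\bar v\|^2+\|\bar v\|^2 .$$
Replacing $v$ by $\bar v$ increases neither quantity, which proves (3.7). ∎

We next separate the shocks by their dates. Put
$$K_s=P_sKP_s,\qquad L_s=I+K_s,\qquad b_s=P_sB^*\Theta(\cdot,s)\Sigma\in\mathcal L_2(V_0;X).$$
Since $k$ is bounded, $\|L_s-L_{s'}\|\le C|s-s'|^{1/2}$. The map $s\mapsto b_s$ is continuous by dominated convergence.

For use in Section 4.3, we allow the filtration in the rest of this section to be generated by $\beta$ and an independent initial $\sigma$-field $\mathcal F_0^0$, and we allow any $a\in L^2(\Omega,\mathcal F^0_0;X)$. By martingale representation, each $v\in L^2(\Omega,\mathcal F_T^0;X)$ has unique coordinates $(v_0,Z)$ such that
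$$v=v_0+\int_0^TZ_s\,d\beta(s),\qquad \|v\|^2=\mathbb E|v_0|_X^2+\mathbb E\int_0^T\|Z_s\|_{\mathcal L_2}^2ds .$$
Here $v_0$ is $\mathcal F_0^0$-measurable, and $Z$ is progressive with values in $\mathcal L_2(V_0;X)$.

**Lemma 3.2 (Decomposition).** *The space $\mathcal M^2_{\mathcal F^0}$ consists of the pairs with $Z_s=P_sZ_s$ almost everywhere. On this space $\mathbf K(v_0,Z_s)=(Kv_0,K_sZ_s)$, and $f$ has coordinates $(a,b_s)$.*

*Proof.* The element $v$ is adapted exactly when $(I-P_t)v$ is $\mathcal F^0_t$-measurable for all rational $t$. This means that $(I-P_t)Z_s=0$ for almost every $s>t$, which is equivalent to $Z_s=P_sZ_s$. The orthogonal projection onto adapted processes therefore acts by $Z_s\mapsto P_sZ_s$. The operator $\mathbf K$ is $K$ followed by this projection. The coordinates of $f$ are read from (3.6). ∎

### 3.3. Penalized Problem

For $\delta>0$, let
$$\mathcal V(\delta)=\min_v\big(\|\mathbf Lv+f\|^2+\delta^2\|v\|^2\big).$$
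The unique minimizer and its regret are
$$v_\delta=-\mathbf L^*(\mathbf L\mathbf L^*+\delta^2)^{-1}f,\qquad\epsilon_\delta=\|\delta^2(\mathbf L\mathbf L^*+\delta^2)^{-1}f\|^2 .\tag{3.10}$$
Hence $\mathcal V(\delta)=\delta^2\langle(\mathbf L\mathbf L^*+\delta^2)^{-1}f,f\rangle$. With $R_s=\delta^2(L_sL_s^*+\delta^2)^{-1}$, Lemma 3.2 gives
$$\mathcal V(\delta)=\mathbb E\langle R_0a,a\rangle+\int_0^T\operatorname{tr}(b_s^*R_sb_s)\,ds .\tag{3.11}$$
The first term is $O(\delta^2)$ when $L_0$ is invertible. The second depends on $\Sigma$ only through $\Sigma\Sigma^*$, and is nondecreasing in it.

**Lemma 3.3 (From Penalization to Least Effort).** *The offset $v_\delta$ is the unique minimizer in (3.7) for $\epsilon=\epsilon_\delta$. Moreover, for $0\le\rho<\infty$:*

*(i) if $\liminf_{\delta\downarrow0}\mathcal V(\delta)/\delta\ge\pi\rho$, then $\liminf_{\epsilon\downarrow0}\epsilon\mathcal E(\epsilon)\ge(\pi\rho/2)^2$;*

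*(ii) if $\limsup_{\delta\downarrow0}\mathcal V(\delta)/\delta\le\pi\rho$, then $\limsup_{\epsilon\downarrow0}\epsilon\mathcal E(\epsilon)\le(\pi\rho/2)^2$.*

*Proof.* An offset with regret at most $\epsilon_\delta$ and norm at most $\|v_\delta\|$ minimizes the penalized problem, so it equals $v_\delta$.

For (i), we may assume $\rho>0$. Take $0<c<\pi\rho$ and $\delta=2\epsilon/c$. For small $\epsilon$,
$$\epsilon+\delta^2\mathcal E(\epsilon)\ge\mathcal V(\delta)\ge c\delta=2\epsilon ,$$
and therefore $\epsilon\mathcal E(\epsilon)\ge c^2/4$.

For (ii), we may assume $f\neq0$. Then $\epsilon_\delta$ is positive, continuous and nondecreasing, and $\epsilon_\delta\le\mathcal V(\delta)\to0$. Every small $\epsilon$ is thus some $\epsilon_\delta$, with $\delta\to0$ as $\epsilon\to0$. The arithmetic-geometric mean inequality gives $\epsilon_\delta\|v_\delta\|^2\le\mathcal V(\delta)^2/(4\delta^2)$. ∎

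This proof applies to any bounded operator $\mathbf L$ and vector $f$ in a Hilbert space.

## 4. Potential Games: Exact Trade-Off over an Arbitrary Finite Time Horizon

We impose the following assumptions.

**A4.1.** $F_1=0$, and the operators $\widehat\Lambda$ and $\Lambda(t)$, $t\in\mathcal T$, are self-adjoint.

**A4.2.** $\sigma_0Q_0\sigma_0^*=\nu BB^*$ for some $\nu>0$.

A4.1 is the uniqueness assumption of [6] with positivity removed. It gives $\Theta(t,s)^*=\Theta(s,t)$, so $K$ and $\mathbf K$ are self-adjoint. Equilibria are then the critical points of the potential $\frac12\langle\mathbf Lv,v\rangle+\langle f,v\rangle$.

A4.2 says that the common noise acts as a white noise added to the control. It holds in the standard model $dx=u\,dt+\sigma\,dW+\sqrt\nu\,dW_0$ on $\mathbb R^d$. It implies that $B$, and hence $K$, is Hilbert–Schmidt.

For $u\in X$ and $y(t)=\int_0^tS(t-r)Bu(r)\,dr$, consider the quadratic form
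$$\mathcal I(u)=\int_0^T\big(|u|^2+\langle(M+D^*\Pi D+\Lambda)y,y\rangle\big)dt+\langle(G+\widehat\Lambda)y(T),y(T)\rangle .$$
When $D=0$, its weights are $M(I-\widehat F_1)$ and $G(I-\widehat F_2)$. Let $n_-$ be its Morse index, the largest dimension of a subspace on which it is negative definite. Let $n_0$ be its nullity.

Completing squares with (3.3) gives $\mathcal I(u)=\langle(I+K)v,v\rangle$ for $v=u+B^*\Pi y$, and $u\mapsto v$ is an isomorphism of $X$. So $\mathcal I$ is the Hessian of the potential on deterministic controls. If $\kappa_j$ are the nonzero eigenvalues of $K$, with multiplicity, then
$$n_-=\#\{j:\kappa_j<-1\}<\infty,\qquad n_0=\#\{j:\kappa_j=-1\}<\infty .$$

### 4.1. Trace Identity

For $\lambda\ne0$, let $n(\lambda)=\#\{j:\kappa_j/\lambda>1\}$.

**Proposition 4.1.** *Suppose that A4.1 and A4.2 hold. For every continuous function $h$,*
$$\int_0^T\operatorname{tr}\big(b_s^*h(K_s)b_s\big)ds=\nu\int_{\mathbb R}h(\lambda)\,|\lambda|\,n(\lambda)\,d\lambda .\tag{4.1}$$

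*Proof.* We have $\int|\lambda|n(\lambda)d\lambda=\frac12\sum_j\kappa_j^2<\infty$. Both sides of (4.1) are therefore continuous under uniform convergence on $[-\|K\|,\|K\|]$, and it suffices to take $h(\lambda)=\lambda^m$ with $m\ge0$.

Put $k_s=P_sk(\cdot,s)\in\mathcal L_2(U;X)$. By A4.2, $b_sb_s^*=\nu k_sk_s^*$. Since $k(t,s)^*=k(s,t)$, the left side of (4.1) equals
$$\nu\int_{\{t_0<\min(t_1,\dots,t_{m+1})\}}\operatorname{tr}\big[k(t_0,t_1)k(t_1,t_2)\cdots k(t_{m+1},t_0)\big]\,dt_0\cdots dt_{m+1}.$$
The integrand is bounded, because $k$ is bounded in $\mathcal L_2(U)$. It is also invariant under cyclic shifts of the variables. The $m+2$ shifts of the domain partition $\mathcal T^{m+2}$ up to a null set, and the integral over $\mathcal T^{m+2}$ is $\operatorname{tr}K^{m+2}$. The expression therefore equals
$$\frac{\nu}{m+2}\sum_j\kappa_j^{m+2}=\nu\sum_j\int_0^{\kappa_j}\lambda^{m+1}d\lambda=\nu\int_{\mathbb R}\lambda^m|\lambda|\,n(\lambda)\,d\lambda .\qquad∎$$

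### 4.2. Least Effort of an $\epsilon$-Equilibrium

Let $\mu_a$ be the spectral measure of $K$ for the vector $a$. It is carried by the eigenvalues of $K$. Define
$$\mu(d\lambda)=\mu_a(d\lambda)+\nu|\lambda|\,n(\lambda)\,d\lambda,\qquad\epsilon_*=\mu_a(\{-1\}).$$
In particular, $\epsilon_*=0$ whenever $n_0=0$.

**Theorem 4.2 (Morse Index Law).** *Suppose that A4.1 and A4.2 hold.*

*(i) On $(\epsilon_*,\mu(\mathbb R))$, the function $\mathcal E$ is given parametrically by*
$$\epsilon_\delta=\int\frac{\delta^4\,\mu(d\lambda)}{((1+\lambda)^2+\delta^2)^2},\qquad\mathcal E(\epsilon_\delta)=\int\frac{(1+\lambda)^2\,\mu(d\lambda)}{((1+\lambda)^2+\delta^2)^2},\qquad\delta>0.\tag{4.2}$$
*It is infinite below $\epsilon_*$, it vanishes from $\mu(\mathbb R)$ on, and $\mathcal E(\epsilon_*)=\int_{\lambda\ne-1}(1+\lambda)^{-2}\mu(d\lambda)$.*

*(ii) We have*
$$\lim_{\epsilon\downarrow0}\ \epsilon\,\mathcal E(\epsilon_*+\epsilon)=\Big[\frac{\pi\nu}2\Big(n_-+\frac{n_0}2\Big)\Big]^2 .$$

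*(iii) Suppose that $n_0=0$, and weaken A4.2 to $\nu_1BB^*\le\sigma_0Q_0\sigma_0^*\le\nu_2BB^*$ with $\nu_1>0$. Then all limit points of $\epsilon\mathcal E(\epsilon)$ as $\epsilon\downarrow0$ lie between $(\pi\nu_1n_-/2)^2$ and $(\pi\nu_2n_-/2)^2$.*

*Proof.* (i) By Lemma 3.2 and Proposition 4.1, $\mu$ is the spectral measure of $\mathbf K$ for the vector $f$. Now (4.2) follows from (3.10) and Lemma 3.3. By dominated convergence, $\epsilon_\delta$ tends to $\epsilon_*$ as $\delta\to0$, and to $\mu(\mathbb R)=\|f\|^2$ as $\delta\to\infty$.

For $\epsilon\ge\|f\|^2$, the offset $v=0$ is feasible. Let $f'$ be the component of $f$ orthogonal to $\ker\mathbf L$. Then $\|\mathbf Lv+f\|^2=\epsilon_*+\|\mathbf Lv+f'\|^2$, and the assertions for $\epsilon\le\epsilon_*$ follow from the spectral theorem.

(ii) Put $\iota=n_-+n_0/2$. Choose $d\in(0,1)$ so that no eigenvalue satisfies $0<|\kappa_j+1|\le d$. If $\iota=0$, then $\mu$ vanishes near $-1$. In that case $\epsilon_*=0$ and $\mathcal E(0)<\infty$, which proves the claim.

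Suppose that $\iota>0$. The region $|1+\lambda|\ge d$ contributes $O(\delta^4)$ and $O(1)$ to the two integrals in (4.2). The atom at $-1$ contributes $\epsilon_*$ and $0$. On $(-1-d,-1)$ the density of $\mu$ is $\nu|\lambda|n_-$, and on $(-1,-1+d)$ it is $\nu|\lambda|(n_-+n_0)$. Substitute $1+\lambda=\delta\tau$ and use
$$\int_0^\infty\frac{d\tau}{(1+\tau^2)^2}=\int_0^\infty\frac{\tau^2\,d\tau}{(1+\tau^2)^2}=\frac\pi4 .$$
Dominated convergence gives, as $\delta\downarrow0$,
$$\frac{\epsilon_\delta-\epsilon_*}{\delta}\to\frac{\pi\nu\iota}2,\qquad\delta\,\mathcal E(\epsilon_\delta)\to\frac{\pi\nu\iota}2 .\tag{4.3}$$
Since $\epsilon_\delta$ is continuous and strictly increasing, multiplying these limits proves (ii).

(iii) Take $h(\lambda)=\delta^2/((1+\lambda)^2+\delta^2)$ in (4.1). The same substitution, together with (3.11), shows that
$$\mathcal V(\delta)/\delta\to\pi\nu n_-\qquad\text{if }\Sigma\Sigma^*=\nu BB^*\text{ and }n_0=0.\tag{4.4}$$
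Apply this with $\nu_1$ and $\nu_2$. The claim follows from the monotonicity of (3.11) in $\Sigma\Sigma^*$ and from Lemma 3.3. ∎

**Remark 2.** Let $n_0=0$ and $n_-\ge1$. Without common noise, $v=-L_0^{-1}a$ gives an exact equilibrium. For every $\nu>0$ there is none, by (i). However, $\epsilon$-equilibria exist for every $\epsilon>0$, and by (3.8) their least cost $J$ is of exact order $1/\epsilon$.

**Remark 3.** We have $v_\delta=-\operatorname{Re}(\mathbf L+\mathrm i\delta)^{-1}f$. The optimal offsets are thus obtained by replacing the consistency condition $v=B^*q$ with $(1+\mathrm i\delta)v=B^*q$ and taking real parts. This complex system is uniquely solvable for every horizon.

**Example (Heat Equation).** Let $U=H$ have an orthonormal basis $(e_m)$ with $Ae_m=-\alpha_me_m$ and $Be_m=c_me_m$. Assume that $0<\alpha_m\to\infty$, $c_m\neq0$ and $\sum c_m^2<\infty$. Take $M=I$, $G=0$, $D=F_1=F_2=0$ and $\widehat F_1=\theta I$, and impose A4.2. In mode $m$, the form $\mathcal I$ is
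$$c_m^{-2}\Big[\int_0^T(\dot y^2-\omega_m^2y^2)\,dt+\alpha_my(T)^2\Big],\qquad y(0)=0,\qquad\omega_m^2=(\theta-1)c_m^2-\alpha_m^2 .$$
Only the finitely many modes with $\omega_m^2>0$ contribute to the index. Counting Dirichlet–Robin eigenvalues gives
$$n_-=\sum_{m:\,\omega_m^2>0}\#\Big\{j\ge0:\ \big(j+\tfrac12\big)\pi<\omega_mT-\arctan\frac{\alpha_m}{\omega_m}\Big\}.$$
As a function of $T$, the limit of $\sqrt{\epsilon\mathcal E(\epsilon)}$ is therefore a staircase. Away from its jumps it equals $\frac{\pi\nu}2n_-=\frac{\nu T}2\sum_m\omega_m+O(1)$, with the sum taken over the same modes.

### 4.3. $N$-Player Game

Suppose that $D=F_1=F_2=0$. Agent $i$ has the state (3.1), driven by $W_0$ and by its own independent copy $(\xi_i,W_i)$ of $(\xi,W)$. Its cost $J_i$ is (3.2) with $g=x^{(N)}$, where the superscript $(N)$ denotes an average over agents. Controls are square integrable and may depend on all initial states and noises. A profile is an *open-loop $\epsilon$-Nash equilibrium* if no agent can gain more than $\epsilon$ while the other control processes stay fixed.

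Let $\Pi_N$ solve (3.3) with the weights
$$M_N=(I-\widehat F_1/N)^*M(I-\widehat F_1/N),\qquad G_N=(I-\widehat F_2/N)^*G(I-\widehat F_2/N),$$
which account for an agent's own influence on the average. Let $\mathcal E_N(\epsilon)$ be the infimum of $\frac1N\sum_i\|u_i+B^*\Pi_Nx_i\|^2$ over all open-loop $\epsilon$-Nash equilibria, symmetric or not.

**Theorem 4.3 (Finite Populations).** *Suppose that A4.1 and A4.2 hold, that $D=F_2=0$, and that $n_0=0$. For every sufficiently large $N$,*
$$\liminf_{\epsilon\downarrow0}\epsilon\,\mathcal E_N(\epsilon)\ge(\pi\nu n_-/2)^2 .$$
*If also $\sigma Q\sigma^*=\nu'BB^*$ with $\nu'\ge0$, then*
$$\lim_{\epsilon\downarrow0}\epsilon\,\mathcal E_N(\epsilon)=\Big[\frac{\pi n_-}2\Big(\nu+\frac{\nu'}N\Big)\Big]^2 .$$

*Proof.* Define the self-adjoint operators
$$\Lambda_N=-(I-\widehat F_1/N)^*M\widehat F_1,\qquad\widehat\Lambda_N=-(I-\widehat F_2/N)^*G\widehat F_2 .$$
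Construct $\Theta^N,K^N,\mathbf K^N$ from $\Pi_N,\Lambda_N,\widehat\Lambda_N$ as in Section 3.2, using the filtration of the $N$-player game. Put $v_i=u_i+B^*\Pi_Nx_i$ and $y_i=\frac1N\sum_{j\ne i}x_j$. The process $y_i$ does not depend on $u_i$. Up to terms independent of $u_i$, completion of squares gives
$$J_i=\|v_i\|^2+2\mathbb E\int_0^T\langle x_i,\Lambda_Ny_i\rangle dt+2\mathbb E\langle x_i(T),\widehat\Lambda_Ny_i(T)\rangle .$$
Express each $x_j$ through $v_j$ as in (3.9). The regret of agent $i$ is then $\|r_i\|^2$, where
$$r_i=v_i+\frac1N\sum_{j\ne i}(\mathbf K^Nv_j+f_j),$$
$$f_j(t)=B^*\Theta^N(t,0)\xi_j+\int_0^tB^*\Theta^N(t,s)\big(\sigma\,dW_j(s)+\sigma_0\,dW_0(s)\big).$$
Consequently,
$$r^{(N)}=v^{(N)}+\big(1-\tfrac1N\big)\big(\mathbf K^Nv^{(N)}+f^{(N)}\big),$$
$$r_i-r^{(N)}=\big(I-\tfrac1N\mathbf K^N\big)\big(v_i-v^{(N)}\big)-\tfrac1N\big(f_i-f^{(N)}\big).$$
The minimum $\mathcal V_N(\delta)$ of $\frac1N\sum_i(\|r_i\|^2+\delta^2\|v_i\|^2)$ thus splits into a mean part and a fluctuation part.

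Grönwall's inequality in the mild form of (3.3) gives $\Pi_N\to\Pi$ uniformly in operator norm, so $K^N\to K$ in norm. For large $N$, the operator $I-\mathbf K^N/N$ is invertible. The fluctuations of $r$ can then be cancelled by a choice independent of $\delta$, and the fluctuation part is $O(\delta^2)$.

The mean part has the form (3.11), with the symmetric kernel $(1-1/N)\Theta^N$ and with
$$\Sigma\Sigma^*=\nu BB^*+\sigma Q\sigma^*/N .$$
Since $n_0=0$, the operator $I+(1-1/N)K^N$ is invertible with index $n_-$ for large $N$. The proofs of (4.1) and (4.4) apply unchanged to this kernel. Monotonicity in $\Sigma\Sigma^*$ therefore gives $\liminf\mathcal V_N(\delta)/\delta\ge\pi\nu n_-$. In the second case, $\mathcal V_N(\delta)/\delta\to\pi(\nu+\nu'/N)n_-$.

Every $\epsilon$-Nash equilibrium has average regret at most $\epsilon$, so Lemma 3.3(i) gives both lower bounds. The penalized minimizer is unique, and hence invariant under relabeling of the agents together with their data. All agents therefore have the same regret under it. These minimizers are the profiles used in Lemma 3.3(ii), which gives the upper bound. ∎

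## 5. General Couplings and Covariances

We now replace A4.1 and A4.2 by the following assumption.

**A5.1.** $S(t)B$ is compact for every $t>0$.

Then $t\mapsto S(t)B$ is bounded, compact-valued and norm continuous on $(0,T]$. Approximation by finite-rank step kernels shows that $u\mapsto(y,y(T))$, with $y(t)=\int_0^tS(t-r)Bu(r)dr$, is compact from $X$ to $L^2(\mathcal T;H)\times H$. By variation of constants, $K$ is this map followed by a bounded operator. Hence $K$ is compact.

Put $\mathcal J_s=\ker L_s$ and $\mathcal J_s'=\ker L_s^*$. These spaces have the same finite dimension. Their elements vanish before $s$ and are continuous on $[s,T]$. We call $s$ a *conjugate time* if $\mathcal J_s\ne\{0\}$. This means that the homogeneous deterministic consistency equations on $[s,T]$ have a nonzero solution. The set $\mathcal C$ of conjugate times is closed and does not contain $T$.

For $s\in\mathcal C$, define $\Gamma_s:\mathcal J_s\to\mathcal J_s'$ by
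$$\langle\Gamma_s\phi,\psi\rangle_X=\langle\phi(s),\psi(s)\rangle_U .$$
We call $s$ *regular* if $\Gamma_s$ is invertible. Let $p_s$ be the orthogonal projection onto $\mathcal J'_s$.

### 5.1. Asymptotic Results

**Theorem 5.1 (Sum over Conjugate Times).** *Suppose that A5.1 holds.*

*(i) If $0\notin\mathcal C$ and every conjugate time is regular, then $\mathcal C$ is finite and*
$$\lim_{\epsilon\downarrow0}\epsilon\,\mathcal E(\epsilon)=\Big(\frac{\pi\rho}2\Big)^2,\qquad\rho=\sum_{s\in\mathcal C}\operatorname{tr}\big(b_s^*(\Gamma_s\Gamma_s^*)^{-1/2}p_sb_s\big).$$

*(ii) If $b_s^*\psi\ne0$ for some $s\in\mathcal C$, regular or not, and some $\psi\in\mathcal J'_s$, then $\liminf_{\epsilon\downarrow0}\epsilon\mathcal E(\epsilon)>0$. If also $\psi(s)=0$, then $\epsilon\mathcal E(\epsilon)\to\infty$.*

*Proof.* Fix $s_0\in\mathcal C$, and drop the index $s_0$ from $\mathcal J,\mathcal J',\Gamma,p$. For $\phi\in\mathcal J$, the function $\widetilde\phi=-K\phi$ is continuous on $\mathcal T$, and $P_{s_0}\widetilde\phi=\phi$. Hence
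$$L_sP_s\widetilde\phi=P_sK(P_s-P_{s_0})\widetilde\phi=-P_s\int_{s_0}^sk(\cdot,r)\widetilde\phi(r)\,dr .$$
It follows that, in $X$,
$$\frac{L_sP_s\widetilde\phi}{s-s_0}\to Y\phi:=-P_{s_0}k(\cdot,s_0)\phi(s_0)\qquad\text{as }s\to s_0.\tag{5.1}$$
For $\psi\in\mathcal J'$ we have $(K^*\psi)(s_0)=-\psi(s_0)$. Thus $\langle Y\phi,\psi\rangle=\langle\phi(s_0),\psi(s_0)\rangle$, which says that $pY\phi=\Gamma\phi$.

(i) For $\phi\in\mathcal J$ and $z\in\mathcal J^\perp$, set
$$\Xi_s(\phi+z)=\frac{P_s\widetilde\phi}{s-s_0}+z,\qquad Y(\phi+z)=Y\phi+L_{s_0}z .$$
By (5.1) and $\dim\mathcal J<\infty$, we have $L_s\Xi_s\to Y$ in norm. The operator $L_{s_0}$ maps $\mathcal J^\perp$ bijectively onto $(\mathcal J')^\perp$, and $\Gamma$ is invertible. Therefore $Y$ is invertible, and the $\mathcal J$-component of $Y^{-1}$ is $\Gamma^{-1}p$.

For $s\ne s_0$ close to $s_0$, the operator $L_s$ is thus onto, and hence invertible by the Fredholm alternative. So conjugate times are isolated, and $\mathcal C$ is finite. Since $(s-s_0)\Xi_s$ converges in norm to the projection onto $\mathcal J$,
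$$(s-s_0)L_s^{-1}=(s-s_0)\Xi_s(L_s\Xi_s)^{-1}\to\Gamma^{-1}p\quad\text{in norm}.\tag{5.2}$$

Write $R_s=O_s(I+O_s)^{-1}$, where $O_s=(\delta L_s^{-1})^*(\delta L_s^{-1})$. Put $s=s_0+\delta\tau$ with $\tau\neq0$. By (5.2),
$$R_s\to(I+\tau^2\Gamma\Gamma^*)^{-1}p\qquad\text{as }\delta\downarrow0,\tag{5.3}$$
and $\|R_s\|\le\min(1,C\tau^{-2})$ on a fixed neighborhood of $s_0$. By dominated convergence, the contribution of this neighborhood to $\mathcal V(\delta)/\delta$ in (3.11) tends to
$$\int_{\mathbb R}\operatorname{tr}\big(b_{s_0}^*(I+\tau^2\Gamma\Gamma^*)^{-1}p\,b_{s_0}\big)d\tau=\pi\operatorname{tr}\big(b_{s_0}^*(\Gamma\Gamma^*)^{-1/2}p\,b_{s_0}\big).$$
Outside these neighborhoods, and at $s=0$, we have $\|R_s\|=O(\delta^2)$. Hence $\mathcal V(\delta)/\delta\to\pi\rho$, and Lemma 3.3 applies.

(ii) Let $s_0$ be the given conjugate time, normalize $|\psi|_X=1$, and put $\psi_s=-P_sK^*\psi$. Applying (5.1) to $K^*$ gives $|L_s^*\psi_s|/|s-s_0|\to\gamma$ for some finite $\gamma$, with $\gamma=0$ if $\psi(s_0)=0$. By the Cauchy–Schwarz inequality,
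$$\operatorname{tr}(b_s^*R_sb_s)\ge\frac{\delta^2|b_s^*\psi_s|^2}{|L_s^*\psi_s|^2+\delta^2|\psi_s|^2}.$$
Substituting $s=s_0+\delta\tau$ and using Fatou's lemma, we obtain
$$\liminf_{\delta\downarrow0}\frac{\mathcal V(\delta)}\delta\ge|b_{s_0}^*\psi|^2\int_0^\infty\frac{d\tau}{1+\gamma^2\tau^2}.$$
Both claims follow from Lemma 3.3(i). ∎

When Theorems 4.2 and 5.1(i) both apply, we can describe the cheapest $\epsilon$-equilibria. Their effort is shared equally among $n_-$ modes, each starting at a conjugate time.

**Corollary 5.2 (Shape of the Optimal Offsets).** *Suppose that A4.1 and A4.2 hold, that $n_0=0$ and $n_-\ge1$, and that all conjugate times are regular. Orthonormal bases of the spaces $\mathcal J_s$, $s\in\mathcal C$, together contain $n_-$ functions $\phi_1,\dots,\phi_{n_-}$. As $\epsilon\downarrow0$, the minimizer $v^\epsilon$ in (3.7) satisfies*
$$\sqrt\epsilon\,v^\epsilon\ \Longrightarrow\ \frac{\pi\nu\sqrt{n_-}}2\sum_{l=1}^{n_-}\zeta_l\phi_l$$
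*in law on $X$, jointly with $W_0$. The $\zeta_l$ are independent standard normal variables, independent of $W_0$.*

*Proof.* Here $\mathcal J_s'=\mathcal J_s$, and $\Gamma_s$ is positive definite. For $\psi\in\mathcal J_s$ we have $|b_s^*\psi|^2=\nu|k_s^*\psi|^2=\nu|\psi(s)|^2$, so $p_sb_sb_s^*=\nu\Gamma_s$ on $\mathcal J_s$. Hence $\rho=\nu\sum_s\dim\mathcal J_s$. Comparison with Theorem 4.2 gives $\sum_s\dim\mathcal J_s=n_-$, as in the classical Morse index theorem.

The offset $v_\delta$ is a deterministic term, bounded as $\delta\downarrow0$, plus the Wiener integral of $Z_s=-L_s^{-1}(I-R_s)b_s$. At $s=s_0+\delta\tau$, with $s_0\in\mathcal C$, (5.2) and (5.3) give
$$\delta Z_s\to-\tau\Gamma(I+\tau^2\Gamma^2)^{-1}p\,b_{s_0},\qquad\|\delta Z_s\|_{\mathcal L_2}\le C\min(1,|\tau|^{-1}).$$
Away from $\mathcal C$, the integrand $Z_s$ stays bounded. The covariance of the Gaussian vector $\sqrt\delta\,v_\delta$ therefore converges in trace norm to
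$$\sum_{s\in\mathcal C}\nu\int_{\mathbb R}\tau^2\Gamma_s^3(I+\tau^2\Gamma_s^2)^{-2}p_s\,d\tau=\frac{\pi\nu}2\sum_{s\in\mathcal C}p_s .$$
The integrands $\sqrt\delta Z$ are bounded in $L^2$ and tend to zero away from $\mathcal C$, so they converge weakly to zero. The covariance of $\sqrt\delta\,v_\delta$ with each fixed Wiener integral thus tends to zero, and joint Gaussianity gives independence in the limit. Finally, $\epsilon_\delta/\delta\to\pi\nu n_-/2$ by (4.3). ∎

### 5.2. Discussion of Assumptions

In potential games, the hypothesis of Theorem 5.1(i) is generic, whatever the covariance of the noise.

**Proposition 5.3.** *Suppose that A4.1 and A5.1 hold, and replace $(F_2,\widehat F_1,\widehat F_2)$ by $\theta(F_2,\widehat F_1,\widehat F_2)$. For almost every $\theta\in\mathbb R$, we have $0\notin\mathcal C$ and all conjugate times are regular.*

*Proof.* The change replaces $K$ by $\theta K$, so $0\in\mathcal C$ for only countably many $\theta$. Put $\lambda=-1/\theta$, and suppose that $s_0$ is an irregular conjugate time. Since $\langle\Gamma_{s_0}\phi,\phi\rangle=|\phi(s_0)|^2$, some nonzero $\phi\in\mathcal J_{s_0}$ has $\phi(s_0)=0$. By (5.1) and self-adjointness, the distance from $\lambda$ to the spectrum of $K_s$ is $o(|s-s_0|)$.

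List the eigenvalues $\kappa_j(s)$ of $K_s$ that have the sign of $\lambda$ by decreasing modulus, padding with zeros. By the min-max principle, they are continuous and monotone in $s$, and $|\kappa_j(s)|\le|\kappa_j(0)|$. Only finitely many of them can approach $\lambda$. Hence there are an index $j$ and points $s_m\to s_0$, $s_m\neq s_0$, such that $\kappa_j(s_0)=\lambda$ and
$$d_m:=|\kappa_j(s_m)-\lambda|+|s_m-s_0|^2=o(|s_m-s_0|).$$
The monotone function $h_j(z)=\operatorname{Leb}\{s:\kappa_j(s)\le z\}$ then satisfies
$$h_j(\lambda+d_m)-h_j(\lambda-d_m)\ge|s_m-s_0| .$$
So it has no finite derivative at $\lambda$. For each $j$ and each sign, this can happen only on a null set of $\lambda$. ∎

Assumption A4.1 cannot be dropped from the Morse index law. Take $H=U=\mathbb R$ and
$$A=D=F_2=0,\qquad B=M=G=F_1=\widehat F_1=1,\qquad\widehat F_2=2,\qquad\Sigma=\sqrt\nu,\qquad T>\ln2 .$$
Then $\Pi=1$, $\Lambda=0$ and $k(t,s)=-2e^{t-T}$. The only conjugate time is $s=T-\ln2$. The normalized null vectors are $\phi(t)=\sqrt{8/3}\,e^{t-T}$ and $\psi=(\ln2)^{-1/2}$ on $[s,T]$. Theorem 5.1 gives
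$$\rho=\nu\,\frac{\psi(s)}{\phi(s)}=\nu\sqrt{\frac3{2\ln2}}\approx1.47\,\nu ,$$
which is not a multiple of $\nu/2$.

## 6. Concluding Remarks

For potential games whose common noise is a white noise added to the control, we determined the least effort of an $\epsilon$-equilibrium for every horizon. Its leading term depends only on the noise intensity and on the index and nullity of a deterministic quadratic form. For general couplings, under compactness and nondegeneracy, it is determined by the conjugate times. Lemma 3.2 relies on the common noise being additive, and we leave open the case of state-dependent common volatility.

## References

[1] M. Huang, R. P. Malhamé, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle, Commun. Inf. Syst. 6 (2006).

[2] J.-M. Lasry, P.-L. Lions, Mean field games, Jpn. J. Math. 2 (2007).

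[3] R. Carmona, F. Delarue, D. Lacker, Mean field games with common noise, Ann. Probab. 44 (2016).

[4] H. Liu, D. Firoozi, Hilbert space-valued LQ mean field games: an infinite-dimensional analysis, SIAM J. Control Optim. (2025).

[5] S. Federico, D. Ghilli, F. Gozzi, Linear-quadratic mean field games in Hilbert spaces, SIAM J. Math. Anal. (2025).

[6] H. Liu, D. Firoozi, Infinite-dimensional LQ mean field games with common noise: small and arbitrary finite time horizons, arXiv:2601.13493.

[7] D. Ghilli, M. Ricciardi, Linear quadratic mean field games and master equations in Hilbert spaces with common noise, arXiv:2504.00637.

[8] D. Lacker, Mean field games via controlled martingale problems: existence of Markovian equilibria, Stochastic Process. Appl. 125 (2015).

[9] J. Yong, Linear forward-backward stochastic differential equations, Appl. Math. Optim. 39 (1999).

[10] S. Peng, Problem of eigenvalues of stochastic Hamiltonian systems with boundary conditions, Stochastic Process. Appl. 88 (2000).

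[11] M. Huang, M. Zhou, Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach, IEEE Trans. Automat. Control 65 (2020).

[12] J. Ma, J. Yong, Approximate solvability of forward-backward stochastic differential equations, Appl. Math. Optim. 45 (2002).

[13] H. W. Engl, M. Hanke, A. Neubauer, Regularization of Inverse Problems, Kluwer, 1996.

[14] I. C. Gohberg, M. G. Krein, Theory and Applications of Volterra Operators in Hilbert Space, American Mathematical Society, 1970.

[15] M. Sh. Birman, M. Z. Solomyak, Remarks on the spectral shift function, J. Soviet Math. 3 (1975).

[16] F. Spitzer, A combinatorial lemma and its application to probability theory, Trans. Amer. Math. Soc. 82 (1956).

[17] J. Robbin, D. Salamon, The Maslov index for paths, Topology 32 (1993).

[18] G. Da Prato, J. Zabczyk, Stochastic Equations in Infinite Dimensions, 2nd ed., Cambridge University Press, 2014.
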